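# Horizon-Free Regret Certificates for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate continuation predictor can give a poor regret certificate because its errors are charged again at every date. We construct a paired martingale score that reads the predictor only at adaptive checkpoints. It extends the coefficient-one Bellman-residual bound of Anonymous (2027): the predictor's residual is replaced by the smallest residual of any predictor within distance $\varepsilon$, with a remainder independent of the horizon $H$. For a uniformly $\varepsilon$-accurate predictor and payoff range $\Delta$, the earlier residual bound can have order $\varepsilon H$ and the earlier dual gap order $\varepsilon\sqrt H$. Our certificate is $O(\sqrt{\varepsilon\Delta})$ with two nested conditional expectations and $O(\varepsilon)$ with $O(\log\log(\Delta/\varepsilon))$. We prove that this order of nesting is necessary. With one level of nesting, the optimal horizon-free certificate has order exactly $\Delta/\log(\Delta/\varepsilon)$.

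## 1 Introduction

A stopping rule can be optimal while its regret certificate is large. The usual certificate subtracts the martingale part of a fitted value process, which collects fitting error at every date. In their audit of self-play policies, Anonymous (2027, Theorem 4.1) prove that the greedy rule $\tau_q$ of a predictor $q$ satisfies

$$0\le \operatorname{Reg}(\tau_q)\le \mathcal D(q)\le R(q):=\mathbb E\sum_{t<H}|\delta_t(q)|. \tag{1}$$

Here $\mathcal D(q)$ is the expected paired dual score and $\delta_t(q)$ is the Bellman residual. The coefficient one cannot be lowered. Both upper bounds can nevertheless diverge with $H$ when $q$ is everywhere within $\varepsilon$ of the optimal continuation value.

We remove this growth by changing the martingale. At each date we forecast the fitted value at the next checkpoint, so prediction error enters once per checkpoint. Subtracting the resulting martingale leaves a calmer process, from which better checkpoints can be chosen. Each repetition replaces the fluctuation scale $\lambda$ by $O(\sqrt{\varepsilon\lambda})$.

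The paper makes three contributions:

- We strengthen (1) to a bound that tolerates arbitrary uniformly small perturbations of the predictor. The leading coefficient remains one, and tolerance zero recovers (1).
- Given an $\varepsilon$-accurate predictor, we certify the regret of every rule to within $O(\varepsilon)$, for every horizon and filtration. The certificate remains valid when the predictor is inaccurate.
- We determine the optimal rate at nesting depth one, and show that $O(\varepsilon)$ certification requires depth $\Theta(\log\log(\Delta/\varepsilon))$.

## 2 Related work

**Martingale certificates.** Stopping duality is due to Rogers (2002) and Haugh & Kogan (2004), and Andersen & Broadie (2004) evaluate it by nested simulation. The standard error estimate is twice the $L^2$ distance to the optimal martingale (see Belomestny et al., 2009). It gives $2\varepsilon\sqrt H$ for an $\varepsilon$-accurate predictor. Chen & Glasserman (2007) study the growth of dual bias with the horizon and improve duals iteratively. We take the paired score and its shared-prefix cancellation from Anonymous (2027). Stopping with a margin is the classical $\varepsilon$-optimal rule (Shiryaev, 1978). Our contribution is the martingale that certifies it.

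**Guarantees with limited nesting.** Chen & Goldberg (2026) obtain error $\Delta/(k+1)$ from $k$ nested levels. AmaniHamedani et al. (2026) obtain relative error $\varepsilon$ in $O(\log^*H+1/\varepsilon)$ primal–dual rounds. Neither method needs a predictor. We show that an accurate predictor makes the required depth doubly logarithmic.

**Obstructions to certification.** Our notion of depth is the rank of Hoover & Keisler (1984). Bartl et al. (2021) construct processes that agree up to any prescribed finite rank but have different stopping values. Our lower bounds follow this principle. They quantify the separation under the additional promise of an accurate predictor. Wu & Rus (2027) characterize a related barrier for certification from independent trajectories.

**Martingale tools.** Sampling a process at its oscillation times is familiar from pathwise integration (Karandikar, 1995). We also use an exponential supermartingale of Freedman (1975). Our averaging over jump scales is inspired by the commutator estimates of Rochberg & Weiss (1983).

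## 3 Setting and paired score

Let $(\mathcal F_t)_{t=0}^H$ be any filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Fix an interval $I$ of length $\Delta$. The adapted stopping cost $B_t$ lies in $I$ at eligible dates and equals $+\infty$ otherwise. The terminal cost is $B_H=U\in I$. A *rule* is a stopping time $\rho\le H$ with $B_\rho<\infty$. Define

$$v_H^*=U,\qquad q_t^*=\mathbb E_tv^*_{t+1},\qquad v_t^*=\min\{B_t,q_t^*\},\qquad \operatorname{Reg}(\rho)=\mathbb EB_\rho-\mathbb Ev_0^*.$$

In the notation of Anonymous (2027), $\operatorname{Reg}(\rho)=F^*-F(\rho)$.

**Predictors.** A predictor is an adapted $I$-valued process $p=(p_t)_{t<H}$. Put

$$v_t^p=\min\{B_t,p_t\},\qquad v_H^p=U,\qquad \delta_t(p)=p_t-\mathbb E_tv^p_{t+1}.$$

The supplied predictor is $q$, and $v=v^q$. The norm $\|\cdot\|_\infty$ ranges over dates and outcomes. The symbol $\lesssim$ hides universal constants.

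**Paired scores.** For a rule $\rho$ and a martingale $N$ with $N_0=0$, let

$$Z(\rho,N)=B_\rho-N_\rho-\min_t(B_t-N_t)\ge0.$$

Optional sampling gives

$$\mathbb EZ(\rho,N)-\operatorname{Reg}(\rho)=\mathbb Ev_0^*-\mathbb E\min_t(B_t-N_t)\ge0. \tag{2}$$

This slack does not depend on $\rho$. The martingale part of an adapted process $Y$ is $\mathsf M(Y)_t=\sum_{s<t}(Y_{s+1}-\mathbb E_sY_{s+1})$. The certificate in (1) uses $N=\mathsf M(v)$.

**Running example: error without regret.** Let $B$ be a bounded martingale, so that every rule is optimal. Let $q_t=B_t-\varepsilon\xi_t$, where $\xi_t$ is a fresh fair bit. Then $\|q-q^*\|_\infty=\varepsilon$ and $R(q)=\varepsilon H/2$. Moreover, $B-\mathsf M(v)$ is a random walk with steps $\pm\varepsilon/2$ up to date $H-1$. Hence $\mathcal D(q)$ has order $\varepsilon\sqrt H$.

## 4 Checkpoint certificates

**One round.** Given a martingale $N$ and a threshold $\eta\ge0$, set

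$$X=v-N,\qquad g_t=\mathbb E_t\big(|X_{t+1}-X_t|-\eta\big)_+.$$

Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the first date $t\in(\sigma_i,H)$ such that

$$|X_t-X_{\sigma_i}|\ge\eta\qquad\text{or}\qquad\sum_{s=\sigma_i}^{t}g_s\ge\eta, \tag{3}$$

or $H$ if there is none. These dates are the *checkpoints*. Let $\theta(t)$ be the first checkpoint at or after $t$. The round returns the martingale

$$N'=\mathsf M(w),\qquad w_t=\mathbb E_t\,v_{\theta(t)}.$$

**The certificate.** Fix a tolerance $0\le\varepsilon\le\Delta$ and define

$$\gamma_0=\Delta,\qquad\gamma_j=\sqrt{\varepsilon\gamma_{j-1}}=\varepsilon^{1-2^{-j}}\Delta^{2^{-j}}.$$

Starting from $N^0=0$, obtain $N^j$ from $N^{j-1}$ by one round with threshold $8\gamma_j$. Let $\tau_\varepsilon$ be the first $t<H$ with $B_t\le q_t+\varepsilon$, or $H$ if there is none. The guarantee uses the *smoothed residual*

$$R_\varepsilon(q)=\inf\{R(p):\|v^p-v\|_\infty\le\varepsilon\}\le R(q).$$

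The construction never has to find a minimizing $p$.

**Theorem 4.1** (Horizon-free certified interval)**.** *For every predictor $q$ and every $d\ge1$, the score $Z=Z(\tau_\varepsilon,N^d)$ satisfies*

$$0\le\operatorname{Reg}(\tau_\varepsilon)\le\mathbb EZ\le\Big(\sqrt{R_\varepsilon(q)}+50\sqrt{\gamma_d}\Big)^2. \tag{4}$$

*Moreover, let $\|v^p-v\|_\infty\le\varepsilon$, $0<\kappa\le1$ and $z>0$. With probability at least $1-4e^{-z}$,*

$$Z\le(1+\kappa)\sum_{t<H}|\delta_t(p)|+\frac{900\,\gamma_d\,z}{\kappa}. \tag{5}$$

At $\varepsilon=0$ every date is a checkpoint, $N^d=\mathsf M(v)$ and $\tau_\varepsilon=\tau_q$. Thus (4) contains (1), and the best choice of $\varepsilon$ is never worse than (1). Appendix A contains all proofs.

**Corollary 4.2** (Accuracy implies certifiability)**.** *For every predictor,*

$$R_\varepsilon(q)\le2\,\mathbb E\sum_{t<H}\big(|q_t-q_t^*|-\varepsilon\big)_+.$$

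*If $\|q-q^*\|_\infty\le\varepsilon$, then every rule $\rho$ satisfies*

$$\operatorname{Reg}(\rho)\le\mathbb EZ(\rho,N^d)\le\operatorname{Reg}(\rho)+2500\gamma_d.$$

*Here $\gamma_1=\sqrt{\varepsilon\Delta}$, and $\gamma_d\le2\varepsilon$ once $2^d\ge\log_2(\Delta/\varepsilon)$.*

In the running example, the certificate falls from order $\varepsilon\sqrt H$ to $O(\varepsilon)$. Uniform accuracy is not essential. If each error $q_t-q_t^*$ is sub-Gaussian with scale $s$, a tolerance of order $s\sqrt{\log 2H}$ gives a certificate of that same order, whatever the dependence between dates.

**Why the horizon disappears.** Suppose $X$ fluctuates on scale $\lambda$. Apart from those caused by drift, about $(\lambda/\eta)^2$ checkpoints occur. Each adds a centered error of size $\varepsilon$, for a total of $\varepsilon\lambda/\eta$. Between checkpoints, $w$ stays within $4\eta$ of $v$; the second test in (3) ensures this even when jumps are large. The choice $\eta=\sqrt{\varepsilon\lambda}$ balances the two effects.

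**Simulating the first round.** The forecasts in the first round can be replaced by rollouts, while the one-step quantities $g_t$ remain exact. From each checkpoint $\sigma_i<H$, draw $k$ independent continuations up to their next checkpoints. Let $\widehat m_i$ average their final values of $v$, and set

$$\widehat\Xi=\min_i\Big\{v_{\sigma_i}-\sum_{l<i}(v_{\sigma_{l+1}}-\widehat m_l)\Big\}-32\gamma_1.$$

**Proposition 4.3** (Checkpoint rollouts)**.** *The rollouts use $kH$ transitions in expectation, and $\mathbb E\widehat\Xi\le\mathbb Ev_0^*$. If $\|q-q^*\|_\infty\le\varepsilon$, then $\mathbb Ev_0^*-\mathbb E\widehat\Xi\lesssim\sqrt{\varepsilon\Delta}+\Delta/\sqrt k$.*

## 5 Limits of shallow certificates

A formula of *depth zero* is a Borel function of the paths of $B$ and $q$. A formula of *depth $r+1$* is a Borel function of finitely many depth-$r$ formulas and conditional expectations $\mathbb E_t\xi$, with $\xi$ bounded and of depth $r$. Depth one thus allows unlimited complete rollouts from every date, but no rollouts inside rollouts. The score in Theorem 4.1 has depth $2d$.

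A *depth-$r$ certificate* is a pair $(\rho,Z)$ of depth-$r$ formulas such that, in every instance, $\rho$ is a rule and $\mathbb EZ\ge\operatorname{Reg}(\rho)$. It may depend on $H$, $I$ and $\varepsilon$, and need not come from a martingale. The best horizon-free guarantee is

$$W_r=\sup_H\ \inf_{(\rho,Z)\text{ of depth }r}\ \sup_{\text{instances with }\|q-q^*\|_\infty\le\varepsilon}\mathbb EZ.$$

**Theorem 5.1** (Required nesting depth)**.** *There are universal constants $c,C>0$ with the following properties.*

*(a) If $\Delta/\varepsilon\ge C$, then*

$$\frac{c\,\Delta}{\log(\Delta/\varepsilon)}\le W_1\le\frac{C\,\Delta}{\log(\Delta/\varepsilon)}.$$

*(b) If $r\ge2$ and $(\Delta/\varepsilon)^{4^{-r}}\ge C$, then*

$$c\,\varepsilon\,(\Delta/\varepsilon)^{2^{-2r-1}}\le W_r\le C\,\varepsilon\,(\Delta/\varepsilon)^{2^{-\lfloor r/2\rfloor}}.$$

Two levels are therefore necessary and sufficient for a horizon-free power of $\varepsilon$, and no fixed depth gives $O(\varepsilon)$. Combined with Corollary 4.2, the theorem places the least depth with $W_r\le5000\varepsilon$ between $\frac12\log_2\log_2(\Delta/\varepsilon)-O(1)$ and $2\log_2\log_2(\Delta/\varepsilon)+O(1)$.

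**Why shallow certificates fail.** Each lower bound equips one payoff process with two filtrations. In the smaller filtration the predictor is accurate. In the larger one, an insider knows something about future warnings and can stop more profitably. This knowledge changes no depth-$r$ formula, so a valid certificate must charge the insider's gain in both instances.

## 6 Conclusion

Checkpoint martingales make the paired regret certificate stable under uniformly small prediction errors while retaining the leading coefficient one on the residual. Doubly logarithmic nesting is necessary and sufficient for a certificate proportional to the prediction error.

Like (1), the main theorems use exact conditional expectations, and they bound depth rather than running time. The constants are not optimized, so the gain concerns long horizons. The lower bounds cover certificates built from payoffs, predictions and conditional expectations; further model structure may avoid them. The exact exponent at each fixed depth $r\ge2$ remains open.

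## A Proofs

### A.1 Contraction in one round

Let $\varepsilon>0$, and fix a predictor $p$ with $\|v^p-v\|_\infty\le\varepsilon$. Write

$$u=v^p,\qquad e=v-u,\qquad b_t=\mathbb E_tu_{t+1}-u_t,\qquad A_t=\sum_{s<t}|b_s|.$$

For a martingale $N$ starting at zero, put $L=\mathsf M(u)-N$ and $V_t=\sum_{s<t}\mathbb E_s(L_{s+1}-L_s)^2$. Then

$$u_t-N_t=u_0+\sum_{s<t}b_s+L_t. \tag{6}$$

Say that $L$ has *scale* $\lambda$ if its increments are at most $2\lambda$ in absolute value and, for every $t$ and every stopping time $\tau\in[t,H]$,

$$\mathbb E_t(V_\tau-V_t)\le\lambda^2+3\lambda\,\mathbb E_t(A_\tau-A_t). \tag{7}$$

For $N=0$, center $I$ at zero. Then

$$\operatorname{Var}_t(u_{t+1})=\mathbb E_tu_{t+1}^2-(u_t+b_t)^2\le\mathbb E_tu_{t+1}^2-u_t^2+\Delta|b_t|.$$

Telescoping shows that $\mathsf M(u)$ has scale $\Delta$, and hence every larger scale.

**Lemma A.1** (Checkpoint estimates)**.** *Every round satisfies $|w_t-v_t|\le4\eta$. If $\eta\ge8\varepsilon$, the number $n$ of checkpoints in $[t,\tau)$ satisfies*

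$$\mathbb E_tn\le1+\frac{5\,\mathbb E_t(V_\tau-V_t)}{\eta^2}+\frac{6\,\mathbb E_t(A_\tau-A_t)}{\eta}. \tag{8}$$

*The count (8) also holds if only the first test in (3) is used.*

*Proof.* At a checkpoint, $w_t=v_t$. Otherwise put $\theta=\theta(t)>t$. Both tests fail at $t$ and at $\theta-1$, so $|X_{\theta-1}-X_t|\le2\eta$ and $\sum_{t\le s<\theta}g_s\le\eta$. Therefore

$$|w_t-v_t|=|\mathbb E_t(X_\theta-X_t)|\le3\eta+\mathbb E_t\sum_{t\le s<\theta}\big(|X_{s+1}-X_s|-\eta\big)_+=3\eta+\mathbb E_t\sum_{t\le s<\theta}g_s\le4\eta.$$

Now let $\sigma<\sigma'$ be consecutive checkpoints in $[t,\tau)$. Since $\sigma'<H$, one test holds at $\sigma'$. If it is the first, (6) gives $|L_{\sigma'}-L_\sigma|+A_{\sigma'}-A_\sigma\ge\eta/2$. Because $x+y\ge1$ implies $x^2+2y\ge1$,

$$1\le4(L_{\sigma'}-L_\sigma)^2/\eta^2+4(A_{\sigma'}-A_\sigma)/\eta.$$

If it is the second, then $1\le\sum_{s=\sigma}^{\sigma'}g_s/\eta$. Each $g_s$ occurs in at most two such sums. The inequality $(x-a)_+\le x^2/(4a)$ gives

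$$g_s\le|b_s|+\mathbb E_s\big(|L_{s+1}-L_s|-\eta/2\big)_+\le|b_s|+(V_{s+1}-V_s)/(2\eta).$$

Sum over consecutive pairs. Orthogonality of the increments of $L$ between the stopping times $(\sigma_i\vee t)\wedge\tau$ proves (8). □

**Lemma A.2** (Square-root contraction)**.** *If $L$ has scale $\lambda\ge64\varepsilon$ and $\eta=\sqrt{\varepsilon\lambda}$, then $L'=\mathsf M(u)-N'$ has scale $8\eta$.*

*Proof.* Note that $\eta\ge8\varepsilon$. Write $u-w=P-Q$, where

$$P_t=u_t-\mathbb E_tu_{\theta(t)},\qquad Q_t=\mathbb E_te_{\theta(t)}.$$

Then $|Q|\le\varepsilon$. By Lemma A.1, both $|P|$ and $|u-w|$ are at most $5\eta$. Hence $L'=\mathsf M(u-w)$ has increments bounded by $10\eta$.

At a checkpoint, $P_s=0$. At any other date $\theta(s+1)=\theta(s)$, so $\mathbb E_sP_{s+1}=P_s+b_s$ and $\mathbb E_sQ_{s+1}=Q_s$. In both cases,

$$\begin{aligned}\operatorname{Var}_s(P_{s+1})&\le\mathbb E_sP_{s+1}^2-P_s^2+10\eta|b_s|,\\ \operatorname{Var}_s(Q_{s+1})&\le\mathbb E_sQ_{s+1}^2-Q_s^2+\varepsilon^2\mathbf 1\{s\text{ is a checkpoint}\}.\end{aligned} \tag{9}$$

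Let $a=\mathbb E_t(A_\tau-A_t)$, and let $V'$ be the variance process of $L'$. Telescoping (9), and then using (7) and (8), gives

$$\begin{aligned}\mathbb E_t(V'_\tau-V'_t)&\le50\eta^2+20\eta a+2\varepsilon^2(1+\mathbb E_tn)\\&\le60\eta^2+4\varepsilon^2+\big(20\eta+30\varepsilon+12\varepsilon^2/\eta\big)a\\&\le64\eta^2+24\eta a.\qquad\square\end{aligned}$$

Since $\sqrt{64\varepsilon\gamma_{j-1}}=8\gamma_j$, induction shows that $\mathsf M(u)-N^j$ has scale $64\gamma_j$ for every $j$.

### A.2 A maximal inequality

**Lemma A.3** (Fluctuation against drift)**.** *Let $L$ have scale $\lambda$, let $0<\kappa\le1$, and put $K=\max_t(|L_t|-\kappa A_t)$. Then $\mathbb P(K>7\lambda z/\kappa)\le4e^{-z}$ for $z>0$, and $\mathbb EK\le17\lambda/\kappa$.*

*Proof.* By (7),

$$\Phi_t=\lambda^{-2}\operatorname*{ess\,sup}_{\tau\ge t}\mathbb E_t\big[V_\tau-V_t-3\lambda(A_\tau-A_t)\big]$$

lies in $[0,1]$. Put $x_t=(V_{t+1}-V_t)/\lambda^2$ and $y_t=3|b_t|/\lambda$, both $\mathcal F_t$-measurable. Dynamic programming gives $\mathbb E_t\Phi_{t+1}\le\Phi_t-x_t+y_t$. Consequently,

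$$\mathbb E_t(1+\Phi_{t+1})\le(1+\Phi_t)(1-x_t/2+y_t)\le(1+\Phi_t)e^{y_t-x_t/2}.$$

Thus $(1+\Phi_t)\exp\{V_t/(2\lambda^2)-3A_t/\lambda\}$ is a positive supermartingale starting at most at $2$. With probability at least $1-2e^{-z}$, it follows that $V_t\le6\lambda A_t+2\lambda^2z$ for all $t$.

Set $\alpha=\kappa/(6\lambda)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\alpha L_t-\alpha^2V_t)$ are supermartingales. With probability at least $1-2e^{-z}$, we therefore have $|L_t|\le\alpha V_t+z/\alpha$ for all $t$.

On the intersection of these events, $|L_t|\le\kappa A_t+7\lambda z/\kappa$. Integrating the tail gives $\mathbb EK\le7(1+\ln4)\lambda/\kappa\le17\lambda/\kappa$. □

### A.3 Certified interval and its consequences

*Proof of Theorem 4.1.* Validity follows from (2). Fix $p$ as above, take $N=N^d$ and $\tau=\tau_\varepsilon$, and define $K$ as in Lemma A.3. If $\varepsilon=0$, then $L=0$ and $K=0$, and the same argument applies.

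For $s<\tau$ we have $u_s\le q_s+\varepsilon<B_s$. Hence $u_s=p_s$ and $b_s=-\delta_s(p)$. For every $s<H$ we have $b_s\ge-\delta_s(p)$. Also $B_\tau\le v_\tau+\varepsilon\le u_\tau+2\varepsilon$, and $B_t\ge u_t$ at every date. By (6), each eligible $t$ satisfies

$$B_\tau-N_\tau-(B_t-N_t)\le2\varepsilon+2K+\sum_{s<\tau}(\kappa|b_s|+b_s)+\sum_{s<t}(\kappa|b_s|-b_s).$$

An index in both sums contributes $2\kappa|\delta_s(p)|$. An index in only the first contributes at most $(1+\kappa)|\delta_s(p)|$. An index in only the second contributes at most $(1+\kappa)(-b_s)_+\le(1+\kappa)|\delta_s(p)|$. Therefore, on every path,

$$Z\le(1+\kappa)\sum_s|\delta_s(p)|+2\varepsilon+2K.$$

Apply Lemma A.3 with $\lambda=64\gamma_d$, and use $\varepsilon\le\gamma_d$. This proves (5) for $z\ge1$; for smaller $z$ the claim is vacuous. Taking expectations and the infimum over $p$ gives

$$\mathbb EZ\le(1+\kappa)R_\varepsilon(q)+2500\gamma_d/\kappa.$$

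The choice $\kappa=\min\{1,50\sqrt{\gamma_d/R_\varepsilon(q)}\}$, understood as a limit in degenerate cases, gives (4). □

*Proof of Corollary 4.2.* Let $p_t$ be the projection of $q_t^*$ onto $[q_t-\varepsilon,q_t+\varepsilon]$. Then $\|v^p-v\|_\infty\le\varepsilon$ and $|p_t-q_t^*|=\omega_t:=(|q_t-q_t^*|-\varepsilon)_+$. With $\omega_H=0$, the recursion for $q^*$ gives $|\delta_t(p)|\le\omega_t+\mathbb E_t\omega_{t+1}$. Summing proves the first claim.

Under uniform accuracy, $R_\varepsilon(q)=0$. The slack in (2) is then at most $2500\gamma_d$ for $\tau_\varepsilon$, and hence for every rule. □

*Proof of Proposition 4.3.* Each rollout has the conditional expected length of the corresponding primary block, and the primary blocks have total length $H$. This gives the cost.

Let $N=N^1$ and $m_i=\mathbb E[v_{\sigma_{i+1}}\mid\mathcal F_{\sigma_i}]$. Then $N_{\sigma_{i+1}}-N_{\sigma_i}=v_{\sigma_{i+1}}-m_i$. Given the primary path, the errors $\widehat m_i-m_i$ are independent and centered. Concavity of the minimum, optional sampling and Lemma A.1 give, for every rule $\rho$,

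$$\mathbb E\widehat\Xi+32\gamma_1\le\mathbb E\min_i(v_{\sigma_i}-N_{\sigma_i})\le\mathbb Ev_{\theta(\rho)}=\mathbb Ew_\rho\le\mathbb EB_\rho+32\gamma_1.$$

By Doob's inequality, simulation lowers the expected minimum by at most $2(\mathbb EN_H^2/k)^{1/2}$. Under uniform accuracy take $p=q^*$, so that $b\ge0$ and $\mathbb EA_H\le\Delta$. Applying (7) to $\mathsf M(u)$ and to $L$ gives $\mathbb EN_H^2\lesssim\Delta^2$. Finally, with $\kappa=1$, equation (6) gives $v_t-N_t\ge v_0^*-\varepsilon-K$, and $\mathbb EK\lesssim\gamma_1$. □

### A.4 Upper bound at depth one

The upper bound in Theorem 5.1(b) follows from (4) with $d=\lfloor r/2\rfloor$. For (a), we use the dual form of Doob's maximal inequality: for nonnegative random variables $\xi_s$ and $a\ge1$,

$$\Big\|\sum_s\mathbb E_s\xi_s\Big\|_a\le a\Big\|\sum_s\xi_s\Big\|_a. \tag{10}$$

**Construction.** Assume $\Delta\ge64\varepsilon$ and put $\eta=\sqrt{\varepsilon\Delta}$. Form checkpoints from $X=v$ using only the first test in (3). They have depth zero. Let $\beta_k=2^{k+1}\eta$, and let $m$ be the largest integer with $\beta_m\le\Delta$. Then $m$ has order $\log(\Delta/\varepsilon)$. Define

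$$x_s=v_{s+1}-v_s,\qquad J_s^k=x_s\mathbf 1\{|x_s|>\beta_k\},\qquad w_t^k=\mathbb E_t\Big[v_{\theta(t)}-\sum_{t\le s<\theta(t)}J_s^k\Big].$$

By the tower property, $N=m^{-1}\sum_{k=1}^m\mathsf M(w^k)$ has depth one.

**Reduction to block sums.** Take $u=v^*$. Then $b\ge0$ and $\mathbb E_t(A_H-A_t)\le\Delta$, so $\mathbb EA_H^2\le2\mathbb E\sum_tb_t(A_H-A_t)\le2\Delta^2$. Since $\mathsf M(u)$ has scale $\Delta$, the expected number of checkpoints is $\lesssim\Delta^2/\eta^2$ by (8), and

$$\Gamma:=\mathbb E\sum_s(J_s^0)^2\le4\,\mathbb E\sum_s(u_{s+1}-u_s)^2\lesssim\Delta^2.$$

Before $\tau_\varepsilon$ we have $b_s=0$, so $\operatorname{Reg}(\tau_\varepsilon)\le2\varepsilon$. By (6) and Doob's inequality, the slack in (2) is at most $2\|N_H-\mathsf M(u)_H\|_2$.

Put $c_s^k=b_s-\mathbb E_sJ_s^k$ and $z_i^k=\sum_{\sigma_i\le s<\sigma_{i+1}}c_s^k$. Then

$$w_t^k=u_t+Q_t+\mathbb E_t\sum_{t\le s<\theta(t)}c_s^k.$$

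On $\{\sigma_i\le s<\sigma_{i+1}\}$, the last term has martingale increment $(\mathbb E_{s+1}-\mathbb E_s)z_i^k$. By (9), $\|\mathsf M(Q)_H\|_2\lesssim\varepsilon\Delta/\eta=\eta$. Hence

$$\|N_H-\mathsf M(u)_H\|_2\lesssim\eta+\frac1m\bigg(\sum_i\mathbb E\Big(\sum_{k=1}^mz_i^k\Big)^2\bigg)^{1/2}. \tag{11}$$

It remains to bound the sum over $i$ by $O(\Delta^2)$.

**Separation of scales.** All real numbers $z_1,\dots,z_m$ satisfy

$$\Big(\sum_k|z_k|\Big)^2\lesssim\sum_k\beta_k|z_k|+\sum_kz_k^4/\beta_k^2. \tag{12}$$

To see this, let $S=\sum_k|z_k|$. If the indices with $\beta_k>S$ carry half of $S$, the first sum is at least $S^2/2$. Otherwise Hölder's inequality gives

$$S/2\le\Big(\sum_kz_k^4/\beta_k^2\Big)^{1/4}\Big(\sum_{\beta_k\le S}\beta_k^{2/3}\Big)^{3/4}\lesssim\Big(\sum_kz_k^4/\beta_k^2\Big)^{1/4}S^{1/2}.$$

For the first sum in (12), geometric summation gives

$$\sum_{i,k}\beta_k\mathbb E|z_i^k|\le\sum_k\beta_k\Big(\mathbb EA_H+\mathbb E\sum_s|J_s^k|\Big)\le2\Delta^2+2\Gamma.$$

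Only the last step of a block can have $|x_s|>2\eta$. Applying (10) with $a=4$ in each block therefore gives

$$\sum_{i,k}\beta_k^{-2}\,\mathbb E(z_i^k-z_i^0)^4\le4^4\sum_k\beta_k^{-2}\,\mathbb E\sum_sx_s^4\mathbf 1\{2\eta<|x_s|\le\beta_k\}\lesssim\Gamma.$$

Since $\sum_k\beta_k^{-2}\le\eta^{-2}$, it suffices to prove $\sum_i\mathbb E(z_i^0)^4\lesssim\eta^2\Delta^2$.

**The lowest scale.** Fix $i$, and write

$$z=z_i^0,\qquad y_t=\sum_{\sigma_i\le s<t\wedge\sigma_{i+1}}c_s^0,\qquad\bar y=\max_t|y_t|,\qquad a_i=\sum_{\sigma_i\le s<\sigma_{i+1}}|c_s^0|.$$

For $\sigma_i\le t<\sigma_{i+1}$,

$$|\mathbb E_tz-y_t|=\big|\mathbb E_t[u_{\sigma_{i+1}}-u_t-J^0_{\sigma_{i+1}-1}]\big|\le4\eta+2\varepsilon\le5\eta.$$

The variable $y_{t+1}$ is $\mathcal F_t$-measurable, and Young's inequality gives $(y_{t+1}^3-y_t^3)y_t\le\frac34(y_{t+1}^4-y_t^4)$. Thus

$$\mathbb Ez^4=\mathbb E\sum_t(y_{t+1}^3-y_t^3)\,\mathbb E_tz\le\tfrac34\mathbb Ez^4+15\eta\,\mathbb E[a_i\bar y^2].$$

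Doob's inequality gives $\mathbb E\bar y^4\lesssim\mathbb Ez^4+\eta^4\mathbb P(\sigma_i<H)$. Applying Cauchy–Schwarz and rearranging yields

$$\mathbb Ez^4\lesssim\eta^2\mathbb Ea_i^2+\eta^4\mathbb P(\sigma_i<H).$$

By (10) with $a=2$, we have $\sum_i\mathbb Ea_i^2\le2\mathbb EA_H^2+8\Gamma\lesssim\Delta^2$. The checkpoint count bounds the remaining term. Hence (11) is $O(\eta+\Delta/m)$, which proves the upper bound in Theorem 5.1(a). □

### A.5 Two indistinguishable filtrations

**Lemma A.4** (Insider reduction)**.** *Let $\mathcal F_t\subseteq\widetilde{\mathcal F}_t$ be filtrations on a finite probability space. Let $X$ be $\mathcal F$-adapted, with $X_0=0$ and $|X|\le5\Delta/\varepsilon$. Suppose that:*

1. *$|\mathbb E_tX_{t+1}-X_t|\le1$, and some $\mathcal F$-supermartingale $S$ satisfies $|S-X|\le5$;*
2. *every depth-$r$ formula in $X$ gives the same random variable under both filtrations;*
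3. *some $\widetilde{\mathcal F}$-stopping time $\tau$ has $\mathbb EX_\tau\ge G$.*

*Then $W_r\ge\varepsilon(G-10)/11$.*

*Proof.* Center $I$ at zero and set $B_t=q_t=-\varepsilon X_t/11$. Let $Y$ be the least $\mathcal F$-supermartingale above $X$. Then $X\le Y\le S+5\le X+10$. Under $\mathcal F$ we have $q_t^*=-\varepsilon\,\mathbb E_tY_{t+1}/11$, so $\|q-q^*\|_\infty\le\varepsilon$.

A depth-$r$ certificate gives the same $\rho$ and $Z$ in both instances. Because $\rho$ is an $\mathcal F$-rule, $\mathbb EB_\rho\ge-10\varepsilon/11$. Validity under $\widetilde{\mathcal F}$ forces $\mathbb EZ\ge\mathbb EB_\rho+\varepsilon G/11$. □

### A.6 Lower bound at depth one

**Moves and types.** Let $J\ge3$ be odd and put $x_j=(-2)^j$. Draw a type from the table below, and then draw a move $y$ according to that type. The number $\pi\ge1/4$ makes the probabilities sum to one.

| Type | Probability | Move $y$ | Label $\ell$ |
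|---|---|---|---|
| up | $\pi$ | $1$ | $1/\pi$ |
| down | $\pi$ | $-1$ | $0$ |
| $j=1,\dots,J$ | $4^{-j}$ | $x_{j-1}$ with probability $2/3$, otherwise $x_j$ | $3x_j$ |
| crash | $4^{-J}$ | $x_J=-2^J$ | $2^J$ |

Let $z=y\mathbf 1\{\text{the type is not crash}\}$. Direct computation gives

$$\mathbb E[\ell\mid y]=0,\qquad\mathbb Ez=0,\qquad\mathbb E[\ell z]=1,\qquad\mathbb Ez^2\le J,\qquad\mathbb E\ell^2\le11J. \tag{13}$$

For the first identity, the two contributions to $\mathbb E[\ell\mathbf 1\{y=x_j\}]$ are $4^{-j}x_j$ and $-4^{-j}x_j$, for each $0\le j\le J$.

Take $n=\lfloor4^J/J\rfloor$ independent copies. Let $\chi$ and $\zeta$ be the first indices at which the partial sums of $y_i$ and $\ell_i$, respectively, exceed $6\cdot2^J$ in absolute value. Cap both indices at $n$.

**The ordinary observer.** A clock ticks independently at each date with probability $2^{-J}$. Let $k(t)$ count its ticks, and set $X_t=\sum_{i\le k(t)\wedge\chi}y_i$. The filtration $\mathcal F_t$ reveals the clock through date $t$, the first $k(t)$ moves and the first $k(t)+1$ types. Then $|X|\le7\cdot2^J$ and $|\mathbb E_tX_{t+1}-X_t|\le1$. The process

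$$S_t=X_t+\mathbf 1\{k(t)<\chi\}\,\mathbb E_tz_{k(t)+1}$$

is within $1$ of $X$. It is a supermartingale because $y_i\le z_i$ and each fresh $z_i$ has mean zero. This verifies condition 1 of Lemma A.4.

**The insider.** Put $h=(9\cdot2^J)^{-1}\sum_{i\le\zeta}\ell_i\in[-1,1]$. At date zero, the insider also sees a bit that equals one with conditional probability $(1+h)/2$ given everything else.

Condition on $\mathcal F_t$, all moves and the whole clock. The event $\{i\le\zeta\}$ depends only on earlier types. By (13), every term $\ell_i\mathbf 1\{i\le\zeta\}$ with $i>k(t)+1$ therefore has conditional mean zero. The other terms are $\mathcal F_t$-measurable. Thus the bit is conditionally independent of the path of $X$ given $\mathcal F_t$. This verifies condition 2 for $r=1$.

If the bit is zero, the insider stops at once. Otherwise the insider stops when $\chi$ moves have been made, when the pending type is crash, or at $H$, whichever comes first. Let $T$ be the minimum of $\chi$ and the first crash index. As $H\to\infty$, the expected reward tends to

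$$\tfrac12\,\mathbb E\Big[(1+h)\sum_{i\le T}z_i\Big]=\frac{\mathbb E(T\wedge\zeta)}{18\cdot2^J},$$

by (13) and orthogonality of martingale increments. A union bound for crashes and Kolmogorov's inequality for the sums of $z_i$ and $\ell_i$ give

$$\mathbb P(T\wedge\zeta<n)\le\frac1J+\frac1{36}+\frac{11}{36}\le\frac23.$$

The limit is therefore at least $2^J/(108J)$. For large $H$, condition 3 holds with $G=2^J/(200J)$. Choose the largest odd $J$ with $7\cdot2^J\le5\Delta/\varepsilon$. Lemma A.4 gives the lower bound in Theorem 5.1(a). □

### A.7 Lower bound at every depth

**A forest of signs.** Let $n$ be a large odd integer. Put $n_r=n$ and $n_{j-1}=n_j^4$. Take a forest with $n$ roots at level $r$, in which each node at level $j\ge1$ has $n_j^3$ children. Level $j$ then has $n_j$ nodes.

Let $\mu_j$ be the mean absolute value of a sum of $n_j^3$ fair signs, and put $\pi_j=4/\mu_j$. Khintchine's inequality gives $\mu_j\ge n_j^{3/2}/2$. Hence $\sum_{j\ge1}n_jp_j\le1/40$, with $p_j=\pi_j$, once $n$ exceeds a universal constant.

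Each node $x$ carries a sign $\xi_x$. Root signs are independent and fair. Independently of these and of one another, internal nodes receive *packets*, each consisting of a flag and the signs of the node's children. At level $j$, the flag is raised with probability $\pi_j$. If it is not raised, the children's signs are uniform. If it is raised, they are uniform conditional on a negative sum. Their sum therefore has mean $-\pi_j\mu_j=-4$.

**The two observers.** Visit one node per date in depth-first order, with parents before children. Thus $H\le2n^{4^r}$. A visit to $x$ reveals $\xi_x$. If $x$ is internal and $\xi_x=+1$, it also reveals the flag of $x$. This defines $\mathcal F$. The insider additionally knows all root signs at date zero.

A history specifies certain coordinates of each packet. Under either filtration, the packets consequently remain independent, each conditioned on its own revealed coordinates.

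Put $a_j=2^{j-r}$. A visit to a leaf $x$ changes $X$ by $a_0\xi_x$. A visit at level $j\ge1$ changes $X$ by $a_j$. All increments are at most $1$ in absolute value, so $|X|\le2n^{4^r}$.

**Condition 1.** For a visited internal node $x$ with $\xi_x=-1$, let $h_x(t)$ be the conditional mean of the sum of its unvisited children's signs. Otherwise put $h_x(t)=0$. Suppose such a node has level $j$ and its visited children sum to $s$. If $T$ is a sum of fair signs, one for each remaining child, then

$$h_x(t)=\frac{2\pi_j\,\mathbb E[T\mathbf 1\{T<-s\}]}{1-\pi_j+2\pi_j\,\mathbb P(T<-s)}\in\Big[-\frac{\pi_j\mu_j}{1-\pi_j},0\Big]\subseteq[-5,0].$$

Define $S_t=X_t+\sum_xa_{\operatorname{level}(x)-1}h_x(t)$, summing over internal nodes. At most one node per level contributes, so $X-5\le S\le X$.

A visit to an internal node $x$ at level $j$ contributes $a_j-4a_{j-1}\mathbf 1\{\xi_x=-1\}=a_j\xi_x$ through $X$ and $h_x$. A leaf likewise contributes $a_0\xi_x$. The only other term that can change belongs to the parent. There are four cases:

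- If the parent has sign $-1$, the increment of $S$ is $a_j$ times the change in the conditional mean of the sum of all its children's signs. It is centered.
- If the parent has sign $+1$ and an unraised flag, the increment $a_j\xi_x$ is centered.
- If the parent has sign $+1$ and a raised flag, the increment $a_j\xi_x$ has nonpositive mean, since the signs are conditioned on a negative sum.
- If $x$ is a root, the increment is $\xi_x$, which is centered under $\mathcal F$.

Thus $S$ is an $\mathcal F$-supermartingale.

**Condition 2.** Let $\mathcal A_j$ be generated by all signs and all eventually revealed flags at levels at most $j$. The path of $X$ is $\mathcal A_0$-measurable. For $j<r$, an $\mathcal A_j$-measurable variable is a function of the packets at levels at most $j+1$. The conditional law of these packets at date $t$ is the same under both filtrations and is $\mathcal A_{j+1}$-measurable. By induction, each formula of depth $j\le r$ is $\mathcal A_j$-measurable and agrees under the two filtrations.

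**Condition 3.** Let $D_t$ be the sum of the root signs visited by date $t$. The insider stops at date zero if $D_H<0$. Otherwise the insider stops when a raised flag is first revealed, or at $H$. Call this time $\tau$. By the four cases above, $S-D$ stopped at $\tau$ is an $\widetilde{\mathcal F}$-martingale.

The event that no flag is raised has probability at least $39/40$ and is independent of the root signs. On this event $D_\tau=(D_H)_+$. Khintchine's and Doob's inequalities give

$$\mathbb EX_\tau\ge\mathbb ES_\tau=\mathbb ED_\tau\ge\frac{39}{40}\,\mathbb E(D_H)_+-\frac1{40}\,\mathbb E\max_t|D_t|\ge\frac{39\sqrt n}{160}-\frac{\sqrt n}{20}\ge\frac{\sqrt n}{6}.$$

Choose the largest odd $n$ with $n^{4^r}\le\Delta/\varepsilon$. Lemma A.4 yields $W_r\ge\varepsilon(\sqrt n/6-10)/11$, which is the lower bound in Theorem 5.1(b). □
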